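\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\half}{\tfrac12}

\title{The Cost of Escaping Nondegenerate Saddle Points\\ in Strongly Morse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A problem is strongly Morse if the eigenvalues of its (reduced) Hessian are bounded away from zero at all nearly stationary points. The usual guarantees for finding a local minimizer of such a problem also assume an $M$-Lipschitz Hessian, and they are polynomial in $M$. This paper determines the role of that second assumption. First, it cannot be dropped. If the Hessian is bounded but $M$ is unrestricted, then every randomized algorithm needs $e^{\Omega(n)}$ evaluations in dimension $n$ in the worst case, even with exact derivatives of all orders, and $e^{O(n)}$ evaluations suffice when the other parameters are fixed. The obstruction already occurs for a function whose Hessian eigenvalues are everywhere within one percent of $(-1,1,\dots,1)$. Second, the true dependence on $M$ is logarithmic. The Gradient-Eigenstep algorithm attains it, and is optimal up to a factor depending only on the condition number once that number, the initial gap, $M$, and the dimension are sufficiently large. The upper bounds extend to regular equality-constrained problems whose multiplier function has two bounded derivatives. If only gradients with independent Gaussian noise are available, then the dependence on $M$ is at least quadratic, up to logarithms.
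\end{abstract}

\section{Introduction}

Nondegenerate saddle points are widely regarded as harmless. At such a point the Hessian displays a direction of descent, and gradient descent with a small step size and a random initial point almost surely does not converge to one \cite{Lee}. A quantitative form of nondegeneracy is the $(\alpha,\beta)$-strong Morse property of Mei, Bai, and Montanari \cite{Mei}: wherever the gradient has norm at most $\alpha$, all eigenvalues of the Hessian have magnitude at least $\beta$. This property underlies the progressive sampling method of \cite{Mokhtari} and its extension to equality constraints by Curtis, Guo, and Robinson \cite{CGR25}.

Our starting point is the sequel \cite{CGR26}, which solves the sampled problems by applying the Gradient-Eigenstep algorithm of \cite{GEB} to Fletcher's augmented Lagrangian \cite{Fletcher}. The transfer of the Morse property from one sample to another uses only two derivatives. The analysis of the solver needs, in addition, a Lipschitz constant $M$ for the Hessian. The same assumption is standard in work on strict saddle and Morse functions \cite{Dragomir,Ge,GoyensRoyer,Jin17}. It guarantees that a step along negative curvature lowers the objective by an amount of order $\beta^3/M^2$, which leads to a term of order $\Delta M^2/\beta^3$ in the iteration count when the initial optimality gap is $\Delta$. However, the strong Morse property already guarantees negative curvature throughout a neighborhood of each saddle point, and the size of that neighborhood does not involve $M$. One might therefore expect that $M$ is not needed at all.

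Existing results do not settle this. Du et al.\ \cite{Du} construct a sequence of saddle points that delays gradient descent for an exponential time, but random perturbations remove that delay. For functions with only a Lipschitz gradient, Guan and So study Goldstein-type second-order stationarity, which concerns averages of nearby Hessians. They approach it by randomized smoothing \cite{GuanSoA} and prove hardness for deterministic methods \cite{GuanSoB}. Su, Zhang, and Zhao \cite{Su} show that the stationary point of a uniformly nondegenerate function can be \emph{located} with a dimension-free number of gradients. We ask what it costs to \emph{descend} from that point.

We make three contributions. To state them, let $L$ bound the norm of the Hessian, and define
\begin{equation}\label{eq.params}
  \kappa := L/\beta,\qquad T := L\Delta/\alpha^2,\qquad \mu := M\alpha/L^2.
\end{equation}
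First, we show that nondegeneracy alone does not make a saddle point escapable in subexponential time. We construct a smooth function on $\R^n$ whose Hessian spectrum is everywhere as close as desired to $(-1,1,\dots,1)$, which has a saddle point at the origin, and which drops by $1/2$ within the unit ball. Every randomized algorithm that works in this ball needs $e^{\Omega(n)}$ evaluations to obtain a fixed decrease, although each evaluation shows it an exact direction of negative curvature (Theorem~\ref{th.saddle}). For fixed, sufficiently large $\kappa$ and $T$ and unrestricted $M$, the complexity of finding an approximate local minimizer of a strongly Morse function is $e^{\Theta(n)}$ (Theorems~\ref{th.lower} and~\ref{th.upper}).

Second, we determine the dependence on a finite $M$. There are absolute constants $a$ and $C$ such that the randomized complexity $Q$ satisfies
\begin{equation}\label{eq.main}
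  a\,T\log\mu \;\le\; Q \;\le\; C\kappa\,T\log(\kappa\mu)
\end{equation}
whenever $\min\{\kappa,T\}\ge C$, $\mu\ge C\log T$, and $n\ge CT\log(T\log\mu)$. The upper bound is attained by the Gradient-Eigenstep algorithm with fixed step sizes, which is therefore optimal in this regime for each fixed~$\kappa$. The upper bounds carry over to equality constraints under regularity assumptions of the kind made in \cite{CGR26} (Theorem~\ref{th.fletcher}).

Third, we draw two consequences for sampling. If the sampled problems are strongly Morse and consecutive ones are close in two derivatives, then $M$ affects only the first stage of progressive sampling, and only logarithmically. If instead one has only gradients with independent Gaussian noise, then $\Omega(M^2/\log^2M)$ of them can be necessary.

One difference in definitions should be noted. The Morse condition in \cite{CGR25,CGR26} is written as $|d^THd|\ge\beta\|d\|^2$ for all tangent vectors $d$. This forces the reduced Hessian $H$ to be definite, so it admits only minimizers and maximizers. We use the eigenvalue condition of \cite{Mei}, which admits saddle points. Our upper bounds hold under either definition, while our lower bounds rely on saddle points.

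Several of our ingredients are classical. The construction combines a slow logarithmic twist, familiar from the theory of near-isometries \cite{John}, with oscillations on successively finer scales, in the spirit of Nash \cite{Nash}. The new point is that, in high dimension, each scale can be made to hide the preceding one at almost all points while the Hessian stays nondegenerate at \emph{every} point. The conversion to a query bound follows the hidden-chain method of \cite{Carmon,Woodworth}, and we place saddle points in sequence as in \cite{Du}. The upper bounds use Hadamard's path-lifting argument \cite{Hadamard} to obtain an inequality of Polyak--\L{}ojasiewicz type.

\subsection{Notation}

Vectors carry the Euclidean norm, and matrices and derivative tensors $D^pF$ carry the induced operator norm. We write $[N]:=\{1,\dots,N\}$. The letters $a$ and $C$ stand for small and large positive absolute constants, which may change between occurrences. An identity holds \emph{near} $x$ if it holds on some neighborhood of $x$. We fix a nonincreasing $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

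\subsection{Organization}

The lower bounds are proved in \S\ref{sec.lower}. The upper bounds, and their extension to equality constraints, are proved in \S\ref{sec.upper}. Sampling is discussed in \S\ref{sec.sampling}, and \S\ref{sec.conclusion} concludes.

\section{Lower Bounds}\label{sec.lower}

We begin with the problem class. Throughout this section one has $\Omega=\R^n$, in which case part (c) below is void. General domains are needed only for constrained problems.

\begin{assumption}\label{ass.F}
The function $F$ is twice continuously differentiable on an open set $\Omega\subseteq\R^n$ that contains the initial point $x_0$. For positive numbers $(L,\alpha,\beta,\Delta)$ with $\beta\le L$, and for $M\in(0,\infty]$, the following hold.
\begin{enumerate}
\item[(a)] $\|\nabla^2F(x)\|\le L$ for all $x\in\Omega$, and $F(x_0)-\inf_\Omega F\le\Delta$.
\item[(b)] If $x\in\Omega$ and $\|\nabla F(x)\|\le\alpha$, then $\nabla^2F(x)$ has no eigenvalue in $(-\beta,\beta)$.
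\item[(c)] $\Omega$ contains every point within distance $6\alpha/\beta$ of $\Dcal:=\{x\in\Omega:F(x)\le F(x_0)\}$.
\item[(d)] If $M<\infty$, then $\nabla^2F$ is $M$-Lipschitz on every line segment in $\Omega$.
\end{enumerate}
\end{assumption}

\begin{definition}\label{def.Q}
Let $\Fcal_n(L,\alpha,\beta,\Delta,M)$ be the class of functions that satisfy Assumption~\ref{ass.F} with $\Omega=\R^n$ and $x_0=0$. A query at $x$ returns $F(x)$ and all derivatives of $F$ that exist at $x$. An algorithm succeeds if its output $x$ satisfies
\begin{equation}\label{eq.success}
  \|\nabla F(x)\|\le\alpha\quad\text{and}\quad\nabla^2F(x)\succ-\beta I.
\end{equation}
The complexity $Q$ of the class is the least number of queries with which some randomized algorithm succeeds with probability at least $1/2$ on every member.
\end{definition}

Our hard function has the form $\half\|x\|^2-\tau(x)^2$. If $\tau$ were a linear coordinate, this would be the standard quadratic saddle. We build a function $\tau$ that behaves like a coordinate near every point, but whose zero set is folded so finely that it passes very close to almost all points.

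Fix positive integers $h$ and $J$ and a small number $\eta>0$, and set
\[
  \delta:=\eta e^{-1/\eta}\quad\text{and}\quad r_j:=\delta^{2j}\ \ \text{for all } j\ge0.
\]
Split the coordinates of $\R^{6h}$ into two halves of $h$ triples each. Even levels $j$ use the first half and odd levels use the second. Let $x^{[j]}_{i,l}$, for $i\in[h]$ and $l\in[3]$, denote the coordinates used by level~$j$. Each level has its own random \emph{seed}, and the seeds are independent. The seed of level $0$ is a unit vector $u$, supported on the first half, with independent uniform entries $\pm(3h)^{-1/2}$. We set $t_0(x):=u^Tx$ and $w_0:=0$. The seed of level $j\in[J]$ consists of independent uniform phases $\varphi_{j,1},\dots,\varphi_{j,h}\in[0,2\pi)$. With $\omega_{j,i,l}(x):=\sqrt{3h}\,x^{[j]}_{i,l}/r_j+\varphi_{j,i}+2\pi l/3$, we set
\[
  t_j:=\frac{\sqrt2\,r_j}{3h}\sum_{i,l}\sin\omega_{j,i,l}
  \quad\text{and}\quad
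  w_j:=\frac{r_j}{3h}\sum_{i,l}\cos(2\omega_{j,i,l}).
\]
Direct differentiation gives
\begin{equation}\label{eq.frame}
  \|\nabla t_j\|^2=1+w_j/r_j\quad\text{and}\quad\nabla t_{j-1}^T\nabla t_j=0.
\end{equation}
Thus $t_j$ resembles a coordinate wherever $w_j/r_j$ is small.

Next we rotate each of these coordinates into the following one. Define $\Theta(s):=\frac\pi2\chi(2+\eta\log(s/\eta))$ for $s>0$ and $\Theta(0):=\frac\pi2$. Then
\begin{equation}\label{eq.Theta}
  \Theta=\tfrac\pi2\ \text{on }[0,\delta],\qquad
  \Theta=0\ \text{on }[\eta,\infty),\qquad
  |s^p\Theta^{(p)}(s)|\le C\eta\ \text{ for }p\in[3].
\end{equation}
Starting from $\tau_0:=t_0$ and $b_1:=0$, define for $j=1,\dots,J$
\begin{equation}\label{eq.recursion}
\begin{aligned}
  v_j&:=(t_{j-1},t_j,w_j,b_j), &\qquad
  \vartheta_j&:=\Theta(\|v_j\|/r_j),\\
  \tau_j&:=\tau_{j-1}\cos\vartheta_j+t_j\sin\vartheta_j, &
  b_{j+1}&:=r_{j+1}\Big(1-\chi\Big(\frac{2\|v_j\|}{\delta r_j}\Big)\Big),
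\end{aligned}
\end{equation}
and let $\tau:=\tau_J$. All of these functions are $C^\infty$, since both functions of $\|v_j\|$ are constant near $v_j=0$. The purpose of $b_{j+1}$ is to prevent rotation $j+1$ from starting where rotation $j$ is incomplete.

Our first lemma holds for every value of the seeds.

\begin{lemma}\label{lem.geometry}
If $\eta$ is smaller than an absolute constant, then for all $x\in\R^{6h}$ the following hold.
\begin{enumerate}
\item[(a)] $\big|\|\nabla\tau(x)\|-1\big|\le C\eta$ and $|\tau(x)|\,\|\nabla^2\tau(x)\|\le C\eta$.
\item[(b)] $\|\nabla^2\tau(x)\|+|\tau(x)|\,\|D^3\tau(x)\|\le C\sqrt h/(\delta r_J)$.
\item[(c)] Either $\tau=t_0$ near $x$, or $\max\{|t_0(x)|,|\tau(x)|\}\le r_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_1:=h_2:=1$ and $h_3:=\sqrt h$. Our first aim is to show that
\begin{equation}\label{eq.Dv}
  \|D^pv_j\|\le Ch_pr_j^{1-p}\quad\text{for all } p\in[3]\text{ and } j\in[J].
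\end{equation}
The gradients of $t_j$ and $w_j$ have norm at most $2$. Their second and third derivatives are diagonal, with entries bounded by $4/r_j$ and $8\sqrt{3h}/r_j^2$, respectively. It therefore suffices to prove $\|D^pb_j\|\le h_pr_j^{1-p}$. This is trivial for $j=1$. If it holds for $j$, then so does \eqref{eq.Dv}. Since $b_{j+1}/r_{j+1}$ is a fixed smooth function of $v_j/(\delta r_j)$ with bounded derivatives, the chain rule gives
\[
  \|D^pb_{j+1}\|\le Ch_pr_{j+1}(\delta r_j)^{-p}=C\delta^ph_pr_{j+1}^{1-p},
\]
which closes the induction for small $\eta$.

Now fix $x$, and let $j\in\{0,\dots,J\}$ be the largest index such that $\|v_i(x)\|<\delta r_i$ for all $i\in[j]$. Then $\tau_j=t_j$ near $x$, and if $j\ge1$, then
\begin{equation}\label{eq.small}
  \max\{|t_j(x)|,|w_j(x)|\}\le\delta r_j.
\end{equation}
If $j<J$, then $\|v_{j+1}(x)\|\ge\delta r_{j+1}$. By \eqref{eq.recursion} and induction, this gives $\|v_i(x)\|\ge b_i(x)=r_i$ for all $i\ge j+2$, so these levels have $\vartheta_i=0$ near $x$. Two cases remain.

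Suppose first that $j=J$ or $\|v_{j+1}(x)\|>\eta r_{j+1}$. Then $\tau=t_j$ near $x$. For $j=0$ this is a linear function with unit gradient. For $j\ge1$, parts (a) and (b) follow from \eqref{eq.frame}, \eqref{eq.Dv}, and \eqref{eq.small}.

Suppose next that $\ell:=\|v_{j+1}(x)\|$ lies in $[\delta r_{j+1},\eta r_{j+1}]$. With $\vartheta:=\vartheta_{j+1}$, one has
\[
  \tau=t_j\cos\vartheta+t_{j+1}\sin\vartheta\quad\text{near }x,
\]
and each of $|t_j|$, $|t_{j+1}|$, $|w_{j+1}|$, and $|\tau|$ is at most $\ell$ at $x$. By \eqref{eq.Theta}, \eqref{eq.Dv}, and $\ell\le r_{j+1}$, one has $\|D^p\vartheta(x)\|\le C\eta h_p\ell^{-p}$ for $p\in[3]$. The product rule and $1/r_{j+1}\le\eta/\ell$ now give, at $x$,
\[
  \|\nabla\tau-\nabla t_j\cos\vartheta-\nabla t_{j+1}\sin\vartheta\|\le C\eta,\qquad
  \|\nabla^2\tau\|\le\frac{C\eta}{\ell},\qquad
  \|D^3\tau\|\le\frac{C\sqrt h}{\ell^2}.
\]
By \eqref{eq.frame}, the vectors $\nabla t_j(x)$ and $\nabla t_{j+1}(x)$ are orthogonal, with squared norms in $[1-\eta,1+\eta]$. Parts (a) and (b) follow.

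Finally, if $\|v_1(x)\|>\eta r_1$, then we are in the first case with $j=0$. Otherwise $|t_0(x)|\le r_1$, and the bounds on $|\tau(x)|$ in the two cases give $|\tau(x)|\le r_1$. This proves (c).
\end{proof}

The constants in part (a) do not depend on $J$, because at most one rotation is in progress at any point. The next lemma shows that, at any given point, all rotations are very likely to be complete. We call $x$ \emph{typical for level $j$} if
\[
  \max\{|t_j(x)|,|w_j(x)|\}\le\delta r_{j+1}/4,
\]
a condition that involves only the seed of that level. Let $\tau^{(j)}$ be the function obtained by starting \eqref{eq.recursion} at level $j+1$ from $\tau_j:=t_j$ and $b_{j+1}:=0$. It depends only on the seeds of levels $j,\dots,J$. In particular, $\tau^{(0)}=\tau$ and $\tau^{(J)}=t_J$.

\begin{lemma}\label{lem.typical}
Let $\eta$ be as in Lemma~\ref{lem.geometry}, and let $j\in\{0,\dots,J\}$.
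\begin{enumerate}
\item[(a)] A fixed point $x$ with $\|x\|\le D$, where $D\ge1$, fails to be typical for level $j$ with probability at most $4\exp(-h\delta^6/(64D^2))$.
\item[(b)] If $x$ is typical for levels $0,\dots,j$, then $\tau=\tau^{(j)}$ near $x$, and $|\tau(x)|\le r_1$.
\item[(c)] $\tau(0)=0$ for every value of the seeds.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ge1$, each of $t_j(x)/r_j$ and $w_j(x)/r_j$ is an average of $h$ independent centered variables of magnitude at most $\sqrt2$. Hoeffding's inequality with threshold $\delta^3/4$ gives (a). For $j=0$, the same inequality gives the bound $2\exp(-3h\delta^6/(32D^2))$.

For (b), induction on $i\in[j]$ shows that $b_i(x)=0$ and $\|v_i(x)\|\le\sqrt3\,\delta r_i/4<\delta r_i/2$. Hence $\tau_j=t_j$ and $b_{j+1}=0$ near $x$, which is the first claim. The second follows from Lemma~\ref{lem.geometry}(c).

For (c), the sums over each triple vanish at the origin. The origin is thus typical for all levels, and $\tau(0)=t_J(0)=0$.
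\end{proof}

We use the following form of a standard argument \cite{Carmon,Woodworth}, according to which an algorithm learns at most one seed per query.

\begin{lemma}\label{lem.hidden}
Let a smooth function $F$ depend on independent seeds $\xi_1,\dots,\xi_P$, and let $X\subseteq\R^n$. For each $q\in[P]$, suppose that being typical for $\xi_q$ is a property of the pair $(x,\xi_q)$ that fails with probability at most $p_0$ for each fixed $x\in X$. Suppose also that there is a smooth function $F_q$, depending only on $\xi_1,\dots,\xi_q$, that equals $F$ near every point that is typical for all of $\xi_q,\dots,\xi_P$. If an algorithm makes fewer than $P$ queries, and its queries and output lie in $X$, then its output is typical for $\xi_P$ with probability at least $1-P^2p_0$.
\end{lemma}
\begin{proof}
Condition on the internal randomness of the algorithm. We may assume that it makes exactly $P-1$ queries, and we regard its output as a $P$th point. Consider an auxiliary run in which the $q$th query is answered using $F_q$. The $q$th point of this run depends only on $\xi_1,\dots,\xi_{q-1}$, so it is typical for all of $\xi_q,\dots,\xi_P$ except with probability at most $Pp_0$. When this holds for every $q$, induction on $q$ shows that the auxiliary run is the true run.
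\end{proof}

We can now prove that an almost perfectly conditioned saddle point can be exponentially hard to escape.

\begin{theorem}\label{th.saddle}
For every $\varepsilon\in(0,\half)$ there exists $a_\varepsilon>0$ such that, for all $n\ge1/a_\varepsilon$, there is a random function $F\in C^\infty(\R^n)$ with the following properties.
\begin{enumerate}
\item[(a)] For every realization, $F(0)=0$, $\nabla F(0)=0$, and $\min_{\|x\|\le1}F(x)\le-\half$. Moreover, at every $x\in\R^n$, one eigenvalue of $\nabla^2F(x)$ is within $\varepsilon$ of $-1$ and all others are within $\varepsilon$ of $1$.
\item[(b)] If a randomized algorithm makes at most $e^{a_\varepsilon n}$ queries, and its queries and output lie in the unit ball, then with probability at least $1-e^{-a_\varepsilon n}$ its output satisfies $F(x)\ge\half\|x\|^2-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $h=\lfloor n/6\rfloor$ and $J=\lceil e^{a_\varepsilon n}\rceil$, let $\tau$ act on the first $6h$ coordinates, and set $F(x):=\half\|x\|^2-\tau(x)^2$. Then
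\[
  \nabla^2F=I-2\nabla\tau\nabla\tau^T-2\tau\nabla^2\tau.
\]
By Lemma~\ref{lem.geometry}(a), this matrix is within $C\eta$ of a reflection in a hyperplane. Choose $\eta$ so that $C\eta\le\varepsilon$ and $r_1^2\le\varepsilon$. Lemma~\ref{lem.typical}(c) gives the claims at the origin, and Lemma~\ref{lem.geometry}(c) gives $F(u)=-\half$. This proves (a).

For (b), list the seeds in the order of the levels $J,J-1,\dots,0$. By Lemma~\ref{lem.typical}, Lemma~\ref{lem.hidden} applies with $P=J+1$ and $F_q=\half\|\cdot\|^2-(\tau^{(J+1-q)})^2$. Thus the output is typical for level $0$ except with probability at most $4(J+1)^2\exp(-h\delta^6/64)$, which is at most $e^{-a_\varepsilon n}$ if $a_\varepsilon$ is small enough. Such an output has $|\tau(x)|\le r_1$.
\end{proof}

Two comments are in order. First, at any given point of the unit ball, $F$ equals the convex function $\half\|x\|^2$ up to an error of $r_J^2$ with overwhelming probability. The negative curvature that one observes there belongs to the finest level. Exploring it reveals the next coarser level, and so on, so that useful descent is $J$ queries away. Second, the proof gives a very small value of $a_\varepsilon$, and the result should be read as an asymptotic one.

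To obtain a bound for minimization, we make the function bounded below, allow queries anywhere, and place $B$ saddle points in sequence.

\begin{lemma}\label{lem.chain}
There are absolute constants $a_0,\lambda\in(0,1)$ and $C_0\ge1$ such that the following holds. For all positive integers $(B,h,J)$ and all $n\ge6hB$, there is a random $C^\infty$ function
\[
  F\in\Fcal_n\big(C_0,\ a_0,\ a_0/2,\ C_0B,\ C_0\sqrt h\,\lambda^{-J}\big)
\]
on which every algorithm with fewer than $P:=B(J+1)$ queries succeeds with probability at most $4P^2e^{-h/C_0}$.
\end{lemma}
\begin{proof}
We first build a function of $B$ scalar variables. Fix even $C^\infty$ functions $W$, $\phi$, and $\gamma$ on $\R$ as follows.
\begin{itemize}
\item $W(z)=z^2/2$ on $[0,1]$, $W'(z)=z-5$ on $[4,\infty)$, and the only zero of $W'$ in $(0,5)$ is a simple zero at $2$.
\item $\phi$ is nondecreasing on $[0,\infty)$, constant on $[4,\infty)$, and equal to $Az^2$ on $[0,3]$, where $A$ is so large that $(W-\phi)''\le-1$ on $[0,3]$.
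\item $\gamma$ is nondecreasing on $[0,\infty)$, zero on $[0,3]$, and one on $[4,\infty)$.
\end{itemize}
The stationary points of $W$ are $0,\pm2,\pm5$, those of $W-\phi$ are $0,\pm5$, and all are nondegenerate. Hence there is $a_0\in(0,1)$ such that $W'<-a_0$ on $[3,4]$ and such that $|V'(z)|\le a_0$ implies $|V''(z)|\ge a_0$ for both $V=W$ and $V=W-\phi$. With $\psi(z):=z^2/2-W(z)$ and the convention $\gamma(z_0):=1$, define on $\R^B$
\[
  G(z):=\sum_{i\in[B]}\big(\psi(z_i)+\gamma(z_{i-1})\phi(z_i)\big)
  \quad\text{and}\quad
  g(z):=\half\|z\|^2-G(z).
\]
Note that $|\partial_iG(z)|\le C\min\{1,|z_i|\}$ and that
\[
  \partial_ig(z)=W'(z_i)-\gamma(z_{i-1})\phi'(z_i)-\gamma'(z_i)\phi(z_{i+1}),
\]
where the last term is absent for $i=B$.

Suppose that $|\partial_ig(z)|\le a_0$ for all $i$. If $z_i\in[3,4]$, then $\partial_ig(z)\le W'(z_i)<-a_0$, so by symmetry no $|z_i|$ lies in $[3,4]$. Every factor $\gamma$ is therefore locally constant, and
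\begin{equation}\label{eq.separable}
  g=\sum_{i\in[B]}V_i\ \text{ near } z,\qquad |V_i''(z_i)|\ge a_0.
\end{equation}
Here $V_i$ is a function of the $i$th variable, equal to $W-\phi$ if $i=1$ or $|z_{i-1}|>4$, and to $W$ otherwise. Since $W-\phi$ is concave on $[-3,3]$, induction on $i$ shows that
\begin{equation}\label{eq.last}
  V_i''(z_i)>0\ \text{ for all } i\quad\Longrightarrow\quad|z_B|>4.
\end{equation}

We now define $F$. Let $x^1,\dots,x^B\in\R^{6h}$ be disjoint blocks of coordinates of $x$, and let $\tau^1,\dots,\tau^B$ be independent copies of $\tau$. For a constant $R_0\ge1$, set
\[
  z_i(x):=\chi(\|x^i\|/R_0)\,\tau^i(x^i)
  \quad\text{and}\quad
  F(x):=\half\|x\|^2-G(z(x)).
\]
Lemmas~\ref{lem.geometry} and~\ref{lem.typical}(c) give $|\tau^i(x^i)|\le2\|x^i\|$. They therefore give
\[
  |z_i|\le4R_0,\qquad
  \|\nabla z_i\|+|z_i|\|\nabla^2z_i\|\le C,\qquad
  \|\nabla^2z_i\|+|z_i|\|D^3z_i\|\le\frac{C\sqrt h}{\delta r_J},
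\]
with $C$ independent of $R_0$ and $\eta$. Each summand of $G$ has bounded second and third derivatives, and its derivative in $z_i$ is at most $C|z_i|$ in magnitude. Summands whose indices have equal parity depend on disjoint blocks. The chain rule thus gives
\[
  \|\nabla^2F\|\le C,\qquad\|D^3F\|\le C\sqrt h/(\delta r_J),\qquad F(0)-\inf F\le CR_0B.
\]

Next we verify the Morse property. Suppose that $\|\nabla F(x)\|\le a_0$. The $i$th block of the gradient is $x^i-\partial_iG(z)\nabla z_i$, so $\|x^i\|\le C$. Fix $R_0$ larger than this constant, so that $z_i=\tau^i$ near $x$. Consider the alternatives in Lemma~\ref{lem.geometry}(c). In the first, $\tau^i$ is locally linear, and taking the inner product of the $i$th block of the gradient with the unit vector $\nabla\tau^i$ gives $|\partial_ig(z)|\le a_0$. In the second, $|\partial_ig(z)|\le C|z_i|\le Cr_1\le a_0$ for small $\eta$. Hence \eqref{eq.separable} holds, and $\nabla^2F(x)$ is block diagonal with blocks
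\[
  I-(1-V_i''(z_i))\nabla\tau^i(\nabla\tau^i)^T-\partial_iG(z)\nabla^2\tau^i
\]
and an identity block for any unused coordinates. By Lemma~\ref{lem.geometry}(a), the eigenvalues of the $i$th block are within $C\eta$ of $(V_i''(z_i),1,\dots,1)$. Fix $\eta$ so that $C\eta\le a_0/2$, and set $\lambda:=\delta^2$. Then $F$ belongs to the stated class for large $C_0$. Moreover, by \eqref{eq.last}, every successful output has $|z_B(x)|>4$.

It remains to apply Lemma~\ref{lem.hidden}. List the seeds block by block, and within each block in the order of the levels $J,\dots,0$. Call $x$ typical for a seed of block $i$ if $x^i$ is typical for the corresponding level, or if $\|x^i\|>2R_0$, in which case $z_i=0$ near $x$. Lemma~\ref{lem.typical}(a) gives $p_0\le4e^{-h/C_0}$ for all $x\in\R^n$. Suppose that the $q$th seed is level $j$ of block $i$, and that $x$ is typical for this seed and all later ones. Then $|z_l(x)|\le r_1<1$ for all $l\ge i$, so the summands of $G$ with index greater than $i$ vanish near $x$. We may thus define $F_q$ by deleting those summands and replacing $\tau^i$ by its version $\tau^{(j)}$. An output that is typical for the last seed has $|z_B(x)|\le r_1$ and is not successful.
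\end{proof}

Rescaling gives the main result of this section.

\begin{theorem}\label{th.lower}
There are absolute constants $a$ and $C$ such that, if $\kappa\ge C$ and $T\ge C$ in \eqref{eq.params}, then the complexity $Q$ of $\Fcal_n(L,\alpha,\beta,\Delta,M)$ satisfies the following.
\begin{enumerate}
\item[(a)] If $M=\infty$ and $n\ge C$, then $Q\ge e^{an}$.
\item[(b)] If $C\log T\le\mu<\infty$ and $n\ge CT\log(T\log\mu)$, then $Q\ge aT\log\mu$.
\end{enumerate}
Both bounds hold already for the $C^\infty$ members of the class.
\end{theorem}
\begin{proof}
Let $s_1:=L/C_0$ and $s_2:=\alpha/(a_0s_1)$, and replace the function of Lemma~\ref{lem.chain} by $s_1s_2^2F(x/s_2)$. Its Hessian is bounded by $L$, and it is $(\alpha,\beta')$-strongly Morse with $\beta':=a_0L/(2C_0)$. One has $\beta'\ge\beta$ for large $\kappa$, so success with respect to $\beta$ implies success with respect to $\beta'$. The rescaled function belongs to $\Fcal_n(L,\alpha,\beta,\Delta,M)$ provided that
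\[
  B\le a_0^2T/C_0^2\quad\text{and}\quad\sqrt h\,\lambda^{-J}\le\mu.
\]
For (a), take $B=1$, $h=\lfloor n/6\rfloor$, and $J=\lceil e^{an}\rceil$. For (b), take
\[
  B=\lfloor a_0^2T/C_0^2\rfloor,\qquad
  J=\Big\lfloor\frac{\log\mu}{2\log(1/\lambda)}\Big\rfloor,\qquad
  h=\lceil C_0\log(16P^2)\rceil.
\]
Then $\lambda^{-J}\le\sqrt\mu$, and the hypotheses give $h\le\mu$ and $6hB\le n$. In both cases, an algorithm with fewer than $P$ queries succeeds on the random function with probability at most $1/4$. The same then holds for some realization, so $Q\ge P$.
\end{proof}

\section{Upper Bounds}\label{sec.upper}

In this section we show that both parts of Theorem~\ref{th.lower} are sharp for fixed $\kappa$, part (a) up to the constant in the exponent. Assumption~\ref{ass.F} is in force throughout.

If $x\in\Dcal$ and $g=\nabla F(x)$, then $F(x-tg)\le F(x)-t\|g\|^2/2$ for $t\in[0,1/L]$ as long as the segment remains in $\Omega$. By Assumption~\ref{ass.F}(c) it cannot leave $\Omega$. Hence a gradient step stays in $\Dcal$ and satisfies
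\begin{equation}\label{eq.descent}
  F(x-g/L)\le F(x)-\|g\|^2/(2L).
\end{equation}
Let $\Ncal$ be the set of points $x$ such that $\|\nabla F(x)\|\le\alpha$ and $\Omega$ contains the closed ball of radius $\alpha/\beta$ about $x$. Our first lemma attaches a stationary point to each member of $\Ncal$. It does not involve $M$.

\begin{lemma}\label{lem.lift}
There is a locally constant map $\Pi$ from $\Ncal$ to the stationary points of $F$ such that, for each $x\in\Ncal$, the matrices $\nabla^2F(x)$ and $\nabla^2F(\Pi(x))$ have the same number of negative eigenvalues. With $g:=\nabla F(x)$ and $e(x):=F(x)-F(\Pi(x))$, one has
\begin{equation}\label{eq.PL}
  \|x-\Pi(x)\|\le\|g\|/\beta\quad\text{and}\quad|e(x)|\le\|g\|^2/(2\beta).
\end{equation}
If $\nabla^2F(x)\succ0$, then also $e(x)\ge\|g\|^2/(2L)$.
\end{lemma}
\begin{proof}
We seek a continuous path $p:[0,1]\to\Omega$ with $p(1)=x$ and $\nabla F(p(t))=tg$. By the inverse function theorem it exists for $t$ near $1$, and wherever it exists it satisfies $p'(t)=\nabla^2F(p(t))^{-1}g$. It is thus Lipschitz with constant $\|g\|/\beta$, so it has a limit in $\Omega$ at the end of any interval of existence. The gradient at this limit has norm at most $\alpha$, so the path can be continued. It therefore exists on $[0,1]$, and it is unique because $\nabla F$ is locally injective along it.

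Set $\Pi(x):=p(0)$. The Hessian is continuous and nonsingular along the path, so its number of negative eigenvalues is constant. The stated inequalities follow from the Lipschitz bound and from
\[
  e(x)=\int_0^1t\,g^T\nabla^2F(p(t))^{-1}g\,dt.
\]
Finally, let $x_i\to x$ in $\Ncal$. By the Arzel\`a--Ascoli theorem and uniqueness, the paths of the $x_i$ converge to the path of $x$. Hence $\Pi(x_i)\to\Pi(x)$. Since stationary points are isolated, $\Pi(x_i)=\Pi(x)$ for all large $i$.
\end{proof}

We will use the following consequence repeatedly. If $\|\nabla F(x)\|\le\alpha/2$ and $x$ is within $4\alpha/\beta$ of $\Dcal$, then every segment from $x$ of length at most $\alpha/(2L)$ lies in $\Ncal$. Hence $\Pi$ is constant on it. This applies in particular to the gradient step from $x$.

Call $x\in\Dcal$ a \emph{basin point} if $\|\nabla F(x)\|\le\alpha/(2\sqrt\kappa)$ and $\nabla^2F(x)\succ0$. A basin point satisfies \eqref{eq.success}, and the next lemma shows that it can be refined at a linear rate.

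\begin{lemma}\label{lem.local}
Gradient descent with step size $1/L$, started at a basin point $x$, converges to the strict local minimizer $\Pi(x)$. Its iterates satisfy
\[
  \|\nabla F(x^i)\|^2\le\tfrac14\alpha^2(1-1/\kappa)^i\quad\text{and}\quad\nabla^2F(x^i)\succeq\beta I\quad\text{for all } i\ge0.
\]
\end{lemma}
\begin{proof}
Suppose that the claims hold up to index $i$. Then $\Pi(x^0)=\dots=\Pi(x^{i+1})$, so $\nabla^2F(x^{i+1})\succeq\beta I$. By \eqref{eq.descent} and \eqref{eq.PL}, each step so far has multiplied $e$ by at most $1-1/\kappa$. Hence
\[
  \|\nabla F(x^{i+1})\|^2\le2Le(x^{i+1})\le\kappa(1-1/\kappa)^{i+1}\|\nabla F(x)\|^2,
\]
which completes the induction. Convergence follows from \eqref{eq.PL}.
\end{proof}

The local result \cite[Theorem~2.1]{CGR26} assumes curvature at one point only and needs an initial residual of order at most $\beta^2/M$. Lemma~\ref{lem.local} shows that this restriction is unnecessary under the strong Morse property. To reach a basin point we use Algorithm~\ref{alg.ge}.

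\begin{algorithm}[ht]
\caption{Gradient-Eigenstep \cite{GEB} with fixed step sizes}\label{alg.ge}
\begin{algorithmic}[1]
\Require initial point $x_0$, tolerance $\epsilon_1>0$, and eigenstep length $s>0$
\State $x\gets x_0$
\Loop
  \If{$\|\nabla F(x)\|>\epsilon_1$}
    \State $x\gets x-\nabla F(x)/L$
  \ElsIf{the least eigenvalue of $\nabla^2F(x)$ is below $-\beta/2$}
    \State $x\gets x+sd$, where $d$ is a corresponding unit eigenvector with $d^T\nabla F(x)\le0$\label{line.eig}
  \Else
    \State \Return $x$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The point of the analysis is that \eqref{eq.PL} holds on both sides of the stationary value. An eigenstep only needs to bring $F$ slightly below that value. Gradient steps then enlarge the deficit geometrically.

\begin{theorem}\label{th.upper}
Suppose that Assumption~\ref{ass.F} holds.
\begin{enumerate}
\item[(a)] If $M<\infty$, then Algorithm~\ref{alg.ge} with $s=\min\{\alpha/(2L),\beta/M\}$ and $\epsilon_1=\beta s$ returns a basin point within
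\begin{equation}\label{eq.upper}
  C\kappa(1+T)\log(2\kappa+\kappa^2\mu)
\end{equation}
iterations.
\item[(b)] For any $M\in(0,\infty]$, a deterministic algorithm finds a basin point with at most $(1+T)(C\kappa)^n$ evaluations of $F$ and its first two derivatives.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider part (a). Since $\epsilon_1\le\alpha/(2\kappa)$, any returned point is a basin point. By Assumption~\ref{ass.F}(b) and (d), an eigenstep lowers $F$ by at least
\[
  \beta s^2/2-Ms^3/6\ge\beta s^2/3=\tfrac23e_0,\quad\text{where } e_0:=\epsilon_1^2/(2\beta).
\]
All iterates therefore lie in $\Dcal$. By \eqref{eq.descent}, at most $8T$ of them have gradient norm larger than $\alpha/2$. The others form at most $8T+1$ runs of consecutive iterates, and it suffices to bound the length of one run.

Within a run $\Pi$ is constant and $|e|\le E:=\alpha^2/(8\beta)$. By \eqref{eq.descent} and \eqref{eq.PL}, a gradient step lowers $e$ by at least $\max\{|e|,e_0\}/\kappa$. An eigenstep is taken only when $|e|\le e_0$. In either case,
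\[
  e(x^{i+1})\le e(x^i)-\frac{|e(x^i)|+e_0}{3\kappa}.
\]
While $e\ge0$, the quantity $e+e_0$ contracts by the factor $1-1/(3\kappa)$. Once $e<0$, the quantity $|e|+e_0$ expands by the factor $1+1/(3\kappa)$. In both phases $|e|+e_0$ lies in $[e_0,E+e_0]$, so a run has at most $2+7\kappa\log(1+E/e_0)$ iterates. Since $E/e_0=\max\{\kappa,\kappa^2\mu/2\}^2$, the bound \eqref{eq.upper} follows.

Now consider part (b). Run Algorithm~\ref{alg.ge} with $\epsilon_1=\alpha/(8\sqrt\kappa)$, but replace line~\ref{line.eig} by a move to the best point of an $\alpha/(64L)$-net of the ball of radius $4\alpha/\beta$ about $x$. Such a net exists with at most $(513\kappa)^n$ points. We claim that each such move lowers $F$ by at least $\alpha^2/(16L)$. Given this, there are at most $16T$ such moves and at most $128\kappa T$ gradient steps, which proves (b).

To prove the claim, let $x^*:=\Pi(x)$. By Lemma~\ref{lem.lift}, $\|x^*-x\|\le\alpha/(8\beta)$, $F(x^*)\le F(x)+\alpha^2/(128L)$, and $\nabla^2F(x^*)$ has a negative eigenvalue. Hence there is $y_0$ within $\alpha/(8L)$ of $x^*$ with $F(y_0)<F(x^*)$, and $\Pi(y_0)=x^*$. Let $y_i$ be the gradient descent iterates from $y_0$, and put
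\[
  g_i:=\|\nabla F(y_i)\|\quad\text{and}\quad d_i:=\sqrt{2\beta(F(x^*)-F(y_i))}.
\]
Suppose that $g_i\le\alpha/2$, $\Pi(y_i)=x^*$, and $\|y_i-y_0\|\le5\alpha/(2\beta)$. Then $\Pi(y_{i+1})=x^*$. By \eqref{eq.descent} and \eqref{eq.PL}, one has $d_i\le g_i$, $d_{i+1}\le\alpha$, and $d_{i+1}^2\ge d_i^2+g_i^2/\kappa$. Since $\sqrt{d^2+g_i^2/\kappa}-d$ decreases in $d$, it follows that
\[
  d_{i+1}-d_i\ge g_i\big(\sqrt{1+1/\kappa}-1\big)\ge\frac{2g_i}{5\kappa}=\frac{2\beta}5\|y_{i+1}-y_i\|.
\]
Summing over the steps so far gives $\|y_{i+1}-y_0\|\le5\alpha/(2\beta)$. The argument therefore continues as long as $g_i\le\alpha/2$. Meanwhile $d_i$ grows geometrically from $d_0>0$ and stays at most $\alpha$, so some first index $i$ has $\alpha/2<g_i\le\alpha$. The next iterate $y:=y_{i+1}$ satisfies
\[
  \|y-x\|\le4\alpha/\beta,\qquad\|\nabla F(y)\|\le2\alpha,\qquad F(y)\le F(x^*)-\alpha^2/(8L).
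\]
The net point nearest to $y$ thus lies below $F(x)$ by at least $(\frac18-\frac1{128}-\frac1{32}-\frac1{8192})\alpha^2/L\ge\alpha^2/(16L)$.
\end{proof}

Theorems~\ref{th.lower} and~\ref{th.upper} together give \eqref{eq.main}, as well as $Q=e^{\Theta(n)}$ when $M=\infty$ and $\kappa$ and $T$ are large and fixed. They also show that an exponential lower bound for exact derivatives requires a doubly exponential value of $M$, as in our construction.

We now turn to the problem
\begin{equation}\label{eq.problem}
  \min_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $c:\R^n\to\R^m$ with $m<n$, and the columns of $\nabla c$ are the constraint gradients. The least-squares multiplier is $y(x):=-\nabla c(x)^\dagger\nabla f(x)$, the Lagrangian is $\Lcal(x,y):=f(x)+c(x)^Ty$, and Fletcher's function is
\[
  F_\rho(x):=f(x)+c(x)^Ty(x)+\rho\|c(x)\|^2.
\]
Derivatives of $\Lcal$ are evaluated at $(x,y(x))$. The \emph{reduced Hessian} is the restriction of the quadratic form $\nabla^2_{xx}\Lcal$ to the null space of $\nabla c(x)^T$.

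\begin{assumption}\label{ass.con}
The functions $f$ and $c$ are twice continuously differentiable. There are positive numbers $(R,\sigma,\Delta_f,\alpha,\beta)$ and $\Gamma\ge1$ such that $\|c(x_0)\|\le R/4$ and the following hold on $\Omega:=\{x:\|c(x)\|<R\}$.
\begin{enumerate}
\item[(a)] The singular values of $\nabla c$ are at least $\sigma$, and $f\ge f(x_0)-\Delta_f$.
\item[(b)] The function $y$ is twice continuously differentiable, and $y$, $\nabla y$, $\nabla c$, $\nabla^2f$, and all $\nabla^2c_j$ and $\nabla^2y_j$ have norm at most $\Gamma$.
\item[(c)] Wherever $\|\nabla\Lcal\|\le\alpha$, the reduced Hessian has no eigenvalue in $(-\beta,\beta)$.
\end{enumerate}
\end{assumption}

In \cite{CGR26}, the bounds in (a) and (b) come from a constraint qualification, smoothness, and compactness. Our lower bounds apply to problems of this form as well. Indeed, if one adds a variable and constrains it to be zero, then $y\equiv0$ and the reduced Hessian is the Hessian of the original function.

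\begin{theorem}\label{th.fletcher}
Suppose that Assumption~\ref{ass.con} holds and that
\[
  \rho\ge\max\Big\{\frac\Gamma\sigma,\ \frac{\beta+\Gamma+m\Gamma^2}{2\sigma^2},\ \frac{6(\Delta_f+2\Gamma R)}{R^2}\Big\}.
\]
Then $F_\rho$ satisfies Assumption~\ref{ass.F}(a)--(c) with constants $(L_\rho,\alpha_\rho,\beta/2,\Delta_\rho)$ that depend only on $\rho$, $m$, and the constants in Assumption~\ref{ass.con}. Thus Theorem~\ref{th.upper} and Lemma~\ref{lem.local} apply to $F_\rho$, where $M$ is any Lipschitz constant of $\nabla^2F_\rho$ on segments in $\Omega$. The iterates in Lemma~\ref{lem.local} converge to a strict local minimizer of \eqref{eq.problem}, have reduced Hessian at least $\beta I$, and satisfy $\|\nabla\Lcal\|\le3\|\nabla F_\rho\|$.
\end{theorem}
\begin{proof}
One has $\nabla F_\rho=\nabla_x\Lcal+(\nabla y+2\rho\nabla c)c$, where $\nabla_x\Lcal$ is orthogonal to the range of $\nabla c$. Projecting onto this range gives $\|\nabla F_\rho\|\ge(2\rho\sigma-\Gamma)\|c\|\ge\Gamma\|c\|$. Projecting onto its orthogonal complement then gives $\|\nabla_x\Lcal\|\le2\|\nabla F_\rho\|$. Hence $\|\nabla\Lcal\|\le3\|\nabla F_\rho\|$ on $\Omega$.

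Let $\mathsf R$ and $\mathsf N$ be the projections onto these two subspaces, and let $H:=\nabla^2_{xx}\Lcal$, so that $\|H\|\le\Gamma+m\Gamma^2$. The proof of \cite[Lemma~2.1]{CGR26} shows, using only the bounds in Assumption~\ref{ass.con}(a)--(b), that
\[
  \big\|\nabla^2F_\rho-\big(\mathsf NH\mathsf N-\mathsf RH\mathsf R+2\rho\nabla c\nabla c^T\big)\big\|\le E_\rho\|\nabla\Lcal\|,
  \qquad E_\rho:=\frac{2\sqrt m\,\Gamma}{\sigma}+m\Gamma(1+2\rho).
\]
The matrix in parentheses is block diagonal. One block is the reduced Hessian, and the other is at least $\beta I$ by the choice of $\rho$. Set
\[
  \alpha_\rho:=\min\Big\{\frac\alpha3,\ \frac\beta{6E_\rho},\ \frac{\beta R}{32\Gamma}\Big\}.
\]
Wherever $\|\nabla F_\rho\|\le\alpha_\rho$, it follows that $\nabla^2F_\rho$ has no eigenvalue in $(-\beta/2,\beta/2)$ and has as many negative eigenvalues as the reduced Hessian. This gives Assumption~\ref{ass.F}(b) and the final claims.

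Differentiating $F_\rho$ twice shows that one can take $L_\rho=\Gamma+(m+2+2\rho)\Gamma^2+m\Gamma(1+2\rho)R$. With $\Delta_\rho:=\Delta_f+2\Gamma R+\rho R^2/16$, one has
\[
  F_\rho(x)\ge F_\rho(x_0)-\Delta_\rho+\rho\|c(x)\|^2\quad\text{for all } x\in\Omega.
\]
This gives Assumption~\ref{ass.F}(a) and shows that $\|c\|\le R/2$ on $\Dcal$. Since $\|\nabla c\|\le\Gamma$ on $\Omega$, every point within $12\alpha_\rho/\beta$ of $\Dcal$ has $\|c\|\le7R/8$. This gives Assumption~\ref{ass.F}(c).
\end{proof}

\section{Application: Sampled Problems}\label{sec.sampling}

Suppose now that $f$ and $c$ are averages of $N$ terms. Progressive sampling \cite{CGR25,CGR26} works through nested samples of sizes $p_k=\min\{\theta^{k-1}p_1,N\}$, where $\theta>1$, and ends at the first stage $K$ with $p_K=N$. Let $F_k$ be Fletcher's function for the $k$th sample, and charge $p_k$ for evaluating its derivatives.

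We consider the following version of the method. Stage $1$ starts with Algorithm~\ref{alg.ge} as in Theorem~\ref{th.upper}(a). Each stage $k<K$ then applies gradient descent until it reaches a point $x_k$ with $\|\nabla F_k(x_k)\|\le\alpha/(4\sqrt\kappa)$, and the next stage starts there. Stage $K$ applies gradient descent until the gradient norm is at most $\epsilon$.

\begin{theorem}\label{th.progressive}
Suppose that each $F_k$, with initial point $x_{k-1}$, satisfies Assumption~\ref{ass.F} with common constants $(L,\alpha,\beta,\Delta)$, and that $M<\infty$ for $F_1$. Suppose also that, for all $k<K$,
\[
  \|\nabla F_{k+1}(x_k)-\nabla F_k(x_k)\|\le\frac{\alpha}{4\sqrt\kappa}
  \quad\text{and}\quad
  \|\nabla^2F_{k+1}(x_k)-\nabla^2F_k(x_k)\|\le\beta.
\]
Then, for any $\epsilon\in(0,\alpha/2]$, the method returns $x_K$ with $\|\nabla F_K(x_K)\|\le\epsilon$ and $\nabla^2F_K(x_K)\succeq\beta I$ at a total cost of at most
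\[
  C\kappa\Big(p_1(1+T)\log(2\kappa+\kappa^2\mu)+\frac{\theta N}{\theta-1}\log(2\kappa)+N\log\frac\alpha\epsilon\Big).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{th.upper}(a) gives a basin point of $F_1$ at the cost in the first term. From a basin point of $F_k$, Lemma~\ref{lem.local} yields $x_k$ within $C\kappa\log(2\kappa)$ iterations, with $\nabla^2F_k(x_k)\succeq\beta I$. By hypothesis, $\|\nabla F_{k+1}(x_k)\|\le\alpha/(2\sqrt\kappa)$ and $\nabla^2F_{k+1}(x_k)\succeq0$. By Assumption~\ref{ass.F}(b), $x_k$ is then a basin point of $F_{k+1}$. It remains to use $\sum_{k<K}p_k\le\theta N/(\theta-1)$ and to apply Lemma~\ref{lem.local} once more in stage $K$.
\end{proof}

In contrast to \cite[Theorem~3.1]{CGR26}, the required agreement between samples does not depend on $M$, and the cost depends on $M$ only through one logarithm.

This conclusion relies on differentiating each sampled function exactly. Our last theorem shows that the situation is very different when one has only inexact gradients. Related lower bounds for inexact information, without the Morse property, appear in \cite{Jin18}.

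\begin{theorem}\label{th.noise}
There are absolute positive constants $(L,\alpha,\beta,\Delta,a,C)$ such that the following holds whenever $n\ge C$ and $C\sqrt n\le M\le\exp(e^{an})$. Consider a randomized algorithm that sees only estimates of the gradient and that succeeds, in the sense of \eqref{eq.success}, with probability at least $1/2$ on every member of $\Fcal_n(L,\alpha,\beta,\Delta,M)$.
\begin{enumerate}
\item[(a)] If the estimates may have arbitrary errors of norm at most $C\sqrt n/M$, then the algorithm needs at least $e^{an}$ queries.
\item[(b)] If the errors are independent Gaussian vectors with mean zero and covariance $I/n$, then it needs at least $\min\{aM^2/n^2,e^{an}\}$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the function of Lemma~\ref{lem.chain} with $B=1$, $h=\lfloor n/6\rfloor$, and the largest $J$ such that $C_0\sqrt h\lambda^{-J}\le M$. Then $1\le J\le e^{an}$ and $r_J\le C\sqrt n/M$. Call a point \emph{hidden} if it is typical for all seeds. A hidden point is not a successful output. By Lemma~\ref{lem.typical}(b), it has $|z_1(x)|\le r_J$, so
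\[
  \|\nabla F(x)-x\|\le C|z_1(x)|\le\nu:=C\sqrt n/M.
\]
Define $\tilde g(x):=\nabla F(x)$ if $x$ is hidden and $\tilde g(x):=x$ otherwise. Then $\|\tilde g(x)-x\|\le\nu$ everywhere.

Suppose that the algorithm makes $q\le e^{an}$ queries. Consider a reference run on the function $\half\|x\|^2$, with no error in case (a) and with the Gaussian errors in case (b). This run is independent of the seeds. For small $a$, its queries and output are therefore all hidden with probability at least $1-4(q+1)(J+1)e^{-h/C_0}\ge0.9$.

In case (a), let the oracle for $F$ return $x$ at hidden points and $\nabla F(x)$ elsewhere. Its error is at most $\nu$, and on the event just described the true run equals the reference run. The algorithm thus fails with probability at least $0.9$.

In case (b), fix the seeds and compare the reference run with a run whose answers have mean $\tilde g(x)$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most $qn\nu^2/2$. If $q\le aM^2/n^2$, then Pinsker's inequality bounds their total variation distance by $1/4$. Averaging over the seeds, all points of the second run are hidden with probability at least $0.65$. On that event the second run is the true run, and the algorithm fails.
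\end{proof}

Taking $n$ to be a large multiple of $\log M$ in part (b) gives the bound $\Omega(M^2/\log^2M)$. On the same class, $O(\log M)$ exact evaluations of the gradient and Hessian suffice. Part (a) shows that the exponential barrier needs no doubly exponential scales once gradients are inexact: for an error level $\nu$, a Lipschitz constant of order $\sqrt n/\nu$ is enough.

\section{Conclusion}\label{sec.conclusion}

The strong Morse property does not by itself make local minimization tractable, even when the Hessian is bounded and exact derivatives of all orders are available. A bound on the Lipschitz constant of the Hessian restores tractability, and only its logarithm matters. The Gradient-Eigenstep algorithm attains this dependence, both without constraints and, through Fletcher's function, with regular equality constraints. Two questions remain open: the optimal dependence on $\kappa$ in \eqref{eq.main}, and the true base of the exponential when $M$ is unrestricted.

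\end{document}
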